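\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{An elementary solution of gradient flow for extensive-rank matrix denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bodin and Macris described gradient flow for extensive-rank positive semi-definite matrix denoising by a set of fixed point equations. They derived these from three linear pencils under a concentration assumption. We give a short and complete proof. The overlap, the spectrum of the estimator and the spectral densities of the data are all read off the single matrix $X(I+X^TAX)^{-1}X^T$, for three positive semi-definite choices of $A$. This matrix is handled by the Sherman--Morrison formula, a sign symmetry and the monotonicity of one real function. The proof gives convergence almost surely and in mean. It also corrects misprints in the equations for the spectrum and yields an explicit formula for the norm of the estimator.
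\end{abstract}

\section{Introduction}

A common way to recover a structured matrix from a noisy copy is to write the unknown as a product of factors and run gradient descent on them. Few such dynamics have been solved when the rank is proportional to the dimension. This note concerns one that has, the following model of Bodin and Macris \cite{BM}.

Let $X^*\in\R^{n\times d}$, $X_0\in\R^{n\times m}$ and $\xi=\xi^T\in\R^{n\times n}$ have $\mathcal N(0,\frac1n)$ entries, all independent apart from the symmetry of $\xi$. One observes
\begin{equation}
Y=Z^*+\lambda^{-1/2}\xi,\qquad Z^*=X^*X^{*T}.
\end{equation}
The estimator of $Z^*$ is $Z_t=X_tX_t^T$, where $X_t$ starts at $X_0$ and follows the gradient flow of
\begin{equation}
\mathcal H(X)=\frac1{4d}\norm{Y-XX^T}_F^2+\frac{\mu}{2d}\norm{X}_F^2 .
\end{equation}
The problem is to find the limit of the error $\mathcal E_t=\frac1d\norm{Z^*-Z_t}_F^2$ as $n\to\infty$ with $d/n\to\phi$ and $m/n\to\psi$. Throughout, $\phi,\psi,\lambda>0$ and $\mu\in\R$ are arbitrary.

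{\bf Summary of main contributions}:
\begin{itemize}
\item We prove both main results of \cite{BM}, including the two cubic equations, from one lemma whose proof is given in full. The concentration and the limiting spectrum assumed in \cite{BM} are part of the conclusion.
\item We show that each fixed point equation has a unique admissible solution. The equations for the spectrum of $Z_t$ are incorrect as printed in the arXiv version of \cite{BM}, already at $t=0$. We prove the corrected form and list the changes in Sec.~\ref{sec:disc}.
\item We obtain an explicit formula for the norm of $Z_t$, so that the whole error curve depends on one scalar equation.
\end{itemize}

The simplification comes from positivity. At a sufficiently negative spectral parameter, each of the three computations involves the same rational function of one Gaussian matrix. Every inverse in its analysis has norm at most one, and the self-consistent equation is increasing. No martingale or Poincar\'e inequality is needed, nor any stability estimate in the complex plane. From random matrix theory we quote only the semicircle law and the usual bound on the norm of a Gaussian matrix.

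{\bf Brief review of literature}:
The results, and the plan of averaging over $X_0$ before the data, are due to \cite{BM}. The derivation there inverts pencils with $7\times7$, $6\times6$ and $4\times4$ blocks. It relies on a matrix fixed point equation whose justification in \cite{BM2} is presented as non-rigorous. The closed form of the flow is classical \cite{YHM,Tarmoun}. The closest later works are by Martin, Biroli and Bach. In \cite{MBB1} they study convergence rates and linear response for the same flow, known as the Oja flow. In \cite{MBB2} they obtain finite-time spectra for a two-layer linear network with a Stiefel initialization, by combining the closed form with existing random matrix theorems. We know of no shorter complete proof of the results of \cite{BM}, although we have not made a line-by-line comparison with the appendices of \cite{MBB1,MBB2}.

The statement of our lemma is not new. It is a Gaussian, real-parameter case of the deterministic equivalent for sample covariance matrices \cite{MP,SB,LP,KY}, and we prove it rather than invoke that theory. Removing one row at a time is the method of \cite{SB}; see \cite{Yaskov} for a short version. Real monotone fixed point equations of this kind are familiar from multiuser detection \cite{TH}. Uniqueness through self-maps of the half-plane is borrowed from free probability \cite{BB}. Our contribution is the reduction of the whole problem to this one case, together with a short direct proof of it.

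\section{Results}

\subsection{Preliminaries}

Put $W=\lambda^{-1/2}\xi-\mu I$ and $H=Z^*+W$. The flow studied in \cite{BM} is
\[
\dot X_t=-d\,\nabla\mathcal H(X_t)=(H-Z_t)X_t ,
\]
so that $\dot Z_t=HZ_t+Z_tH-2Z_t^2$. Define
\[
w_t(x)=e^{2tx},\qquad \ell_t(x)=2\int_0^te^{2sx}\dd s=\frac{e^{2tx}-1}{x}\ge0 .
\]
The matrices $U=e^{tH}X_0$ and $C=I+X_0^T\ell_t(H)X_0$ satisfy $\dot U=HU$ and $\dot C=2U^TU$. Hence $UC^{-1}U^T$ solves the same differential equation as $Z_t$, with the same initial value, and
\begin{equation}\label{eq:Z}
Z_t=UC^{-1}U^T,\qquad \norm{Z_t}\le e^{2t\norm H}\norm{X_0}^2 .
\end{equation}
Here $\norm\cdot$ is the operator norm. In particular the flow exists for all $t\ge0$. We have $\mathcal E_t=r^{(n)}-2q^{(n)}_t+p^{(n)}_t$, where
\begin{gather*}
q^{(n)}_t=\tfrac1d\Tr Z^*Z_t,\qquad p^{(n)}_t=\tfrac1d\Tr Z_t^2,\\
r^{(n)}=\tfrac1d\Tr (Z^*)^2 .
\end{gather*}

We write $\tau=\frac1n\Tr$, whatever the size of the matrix. The Stieltjes transform of a measure $\omega$ is $\int(y-z)^{-1}\omega(\mathrm dy)$, and measures converge in the weak sense. We use three standard facts.

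(F1) For $G\in\{X^*,X_0,\xi\}$ there is a constant $K$ with $\mathbb P(\norm G>K(1+u))\le4e^{-nu^2}$ for all $u\ge0$ \cite[Thm.~4.4.5, Cor.~4.4.8]{Ver}. Consequently $\limsup_n\E e^{b\norm G^2}<\infty$ for every $b$. Moreover there is a constant $M$ such that, almost surely (a.s.), $\norm{X^*}^2,\norm{X_0}^2,\norm W\le M$ for all large $n$.

(F2) The eigenvalue distribution of $\lambda^{-1/2}\xi$ converges a.s.\ to the semicircle law $\sigma$ of variance $1/\lambda$ \cite[Thm.~2.9]{BS}. Its Stieltjes transform $s_\sigma(\zeta)$ satisfies $s_\sigma^2/\lambda+\zeta s_\sigma+1=0$.

(F3) Consider positive measures of bounded mass on a fixed compact interval. If their Stieltjes transforms converge at all rational points of a half-line to the left of that interval, then the measures converge, and these values determine the limit. Indeed, the transforms of any two subsequential limits agree by the identity theorem.

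\subsection{Main results}

Fix $t\ge0$ and consider the cubic equations
\begin{align}
&P^3+P^2\big(\lambda(\mu+z)+1\big)\nonumber\\
&\qquad\qquad+P\lambda(\mu+z-\phi+1)+\lambda=0,\label{eq:P}\\
&\phi Q^3+Q^2\big(\mu+z-2\phi-1-\tfrac1\lambda\big)\nonumber\\
&\qquad\qquad-Q(\mu+z-\phi-2)=1.\label{eq:Q}
\end{align}

\textbf{(Result 1)} \emph{These equations have unique solutions, analytic near infinity, with $-zP(z)\to1$ and $-zQ(z)\to1$. They are the Stieltjes transforms of compactly supported probability densities $\rho_P$ and $\rho_Q$. The equation
\begin{equation}\label{eq:qtilde}
\psi\tilde q_t=1+\int\frac{\tilde q_t\,\ell_t(x)}{\tilde q_t+\ell_t(x)}\,\rho_P(x)\dd x
\end{equation}
has a unique positive solution, and $q_t^{(n)}$ converges a.s.\ and in $L^1$ to}
\begin{equation}\label{eq:q}
q_t=\int\frac{e^{2tx}}{\tilde q_t+\ell_t(x)}\,\rho_Q(x)\dd x .
\end{equation}

\textbf{(Result 2)} \emph{The eigenvalue distribution of $Z_t$ converges a.s.\ to a deterministic compactly supported law $\varrho_t$. Put $a_z(x)=\ell_t(x)-e^{2tx}/z$. On $\Omega=\mathbb C\setminus[0,\infty)$, the Stieltjes transform $h_t$ of $\varrho_t$ is given by
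\begin{align}
h_t(z)&=-\frac1z\int\frac{1+\psi\tilde h_t(z)\ell_t(x)}{1+\psi\tilde h_t(z)a_z(x)}\,\rho_P(x)\dd x,\label{eq:h}\\
\tilde h_t(z)&=1-\int\frac{\tilde h_t(z)a_z(x)}{1+\psi\tilde h_t(z)a_z(x)}\,\rho_P(x)\dd x,\label{eq:htilde}
\end{align}
where $\tilde h_t$ is analytic on $\Omega$. For $z<0$ it is the only positive solution of \eqref{eq:htilde}, and for $\im z>0$ it is the only solution with $\im\tilde h_t\le0$. Moreover $p^{(n)}_t$ converges a.s.\ and in $L^1$ to
\begin{align}
p_t&=-\frac1{2\phi}\,\frac{\partial^2}{\partial z^2}\Big(\frac1z\,h_t\Big(\frac1z\Big)\Big)\Big|_{z=0}\label{eq:p1}\\
&=\frac1\phi\Big(\langle w_t^2\rangle+\frac{\tilde q_t\langle w_t\rangle^2}{\tilde q_t^{-2}+\langle\ell_t\rangle}\Big),\label{eq:p2}
\end{align}
where $\langle f\rangle=\int f\,(\tilde q_t+\ell_t)^{-2}\rho_P\dd x$. Finally, $\mathcal E_t\to1+\phi-2q_t+p_t$ a.s.\ and in $L^1$.}

\subsection{Discussion}\label{sec:disc}

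\textbf{Comparison with the printed equations:}
Multiplying numerators and denominators by $xe^{-2tx}$ turns \eqref{eq:qtilde} and \eqref{eq:q} into Result 1 of \cite{BM} exactly. With $N=1+e^{-2tx}\big(x/(\psi\tilde h_t)-1\big)$, the same operation turns \eqref{eq:h} and \eqref{eq:htilde} into
\begin{align*}
h_t(z)&=\int\frac{N}{x-zN}\,\rho_P(x)\dd x,\\
\tilde h_t(z)&=1-\frac1\psi\int\frac{x-z+ze^{-2tx}}{x-zN}\,\rho_P(x)\dd x .
\end{align*}
The integrands are analytic in $x$ near the real axis (Sec.~\ref{sec:p}). By Cauchy's formula, $\int f\rho_P\dd x$ may therefore be written $\frac{-1}{2\pi i}\oint_\Gamma fP\dd x$ for a contour $\Gamma$ tight around the support, as in \cite{BM}.

The system printed there differs from ours in three places. It describes $-h_t(-z)$ instead of $h_t(z)$, it omits the factor $\psi$ in $N$, and it has $e^{2tx}$ for $e^{-2tx}$ in the last numerator. A correction is unavoidable. At $t=0$ the printed system reads
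\[
h=-\frac1{z+\tilde h},\qquad \tilde h=1-\frac{\tilde h}{\psi(z+\tilde h)} .
\]
This would give $Z_0$ the mean eigenvalue $-1$, whereas the true value is $\psi$.

\textbf{Asymptotic limit $t\to\infty$:}
This paragraph is not used later. It shows that the final error, found in \cite{BM} by an ansatz, follows from the two results. With $\alpha=\inf\{y\ge0:\int_y^\infty\rho_P\le\psi\}$, we claim that
\[
q_t\to\int_\alpha^\infty x\rho_Q\dd x,\qquad \phi p_t\to\int_\alpha^\infty x^2\rho_P\dd x .
\]
Since $\tilde q_t\ge1/\psi$, it suffices to consider sequences along which $\frac1{2t}\log\tilde q_t\to\beta\in[0,\infty]$. Put $\theta_t=\ell_t/(\tilde q_t+\ell_t)$ and $f_t=w_t/(\tilde q_t+\ell_t)$. As $w_t=1+x\ell_t$, we have $f_t\le|x|+\psi$. For $x>\beta$, $f_t\to x$ and $\theta_t\to1$. For $x<\beta$, $f_t\to0$, and also $\theta_t\to0$ if $\beta>0$.

Equation \eqref{eq:qtilde} reads $\psi=1/\tilde q_t+\int\theta_t\rho_P$. It gives $\int_\beta^\infty\rho_P\le\psi$, with equality if $\beta>0$. So $\rho_P$ has no mass between $\alpha$ and $\beta$. Neither has $\rho_Q$, because $\rho_Q\le M\rho_P/\phi$ by \eqref{eq:measures} below. Dominated convergence now gives the claimed limits for $q_t$ and for $\langle w_t^2\rangle=\int f_t^2\rho_P$. Using $w_t=1+x\ell_t$ again, the last term of \eqref{eq:p2} is at most a constant times $\tilde q_t\langle w_t\rangle=\int f_t(1-\theta_t)\rho_P$, which tends to $0$.

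\section{Proof}

We first prove the lemma and then apply it three times. Let $(\eta_i,v_i)$ be the eigenvalues and orthonormal eigenvectors of $H$, and set
\begin{equation}\label{eq:measures}
\rho_P^{(n)}=\frac1n\sum_i\delta_{\eta_i},\qquad
\rho_Q^{(n)}=\frac1d\sum_i(v_i^TZ^*v_i)\,\delta_{\eta_i}.
\end{equation}
By (F1), a.s.\ for large $n$, both measures live on $[-2M,2M]$ and have bounded mass. Sections \ref{sec:q} and \ref{sec:p} use that they converge a.s.\ to $\rho_P$ and $\rho_Q$. This is proved in Sec.~\ref{sec:PQ}, independently of those two sections.

\subsection{Averaging over one Gaussian matrix}

For a probability measure $\nu$ on $[0,\infty)$ and $\gamma\ge0$, let
\[
F_\nu(\gamma)=\gamma+\int\frac{\gamma a}{1+\gamma a}\,\nu(\mathrm da).
\]
This continuous function vanishes at $0$ and has slope at least $1$. Thus $F_\nu(\gamma)=c$ has exactly one positive solution for each $c>0$.

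\begin{lemma}
Let $X\in\R^{n\times k}$ have independent $\mathcal N(0,\frac1n)$ entries, with $k/n\to c>0$. Let $(A,B)$ be a pair of symmetric $n\times n$ matrices, independent of $X$, with $A\succeq0$. Suppose that a.s.\ their norms stay bounded and the eigenvalue distribution $\nu_n$ of $A$ converges to a deterministic law $\nu$. Put
\[
R=(I+X^TAX)^{-1},\qquad S=XRX^T,
\]
and let $F_\nu(\gamma)=c$. Then, almost surely,
\[
\tau(R)\to\gamma,\qquad \tau(BS)-\tau\big(B\gamma(I+\gamma A)^{-1}\big)\to0 .
\]
\end{lemma}

\begin{proof}
Condition on $(A,B)$. By the orthogonal invariance of $X$ we may take $A=\mathrm{diag}(a_1,\dots,a_n)$. Let $x_i^T$ be the rows of $X$, and put
\[
R_i=\Big(I+\sum_{j\ne i}a_jx_jx_j^T\Big)^{-1},\quad u_i=x_i^TR_ix_i,\quad g=\tau(R).
\]
Then $0\preceq R_i\preceq I$, and $R_i$ does not involve $x_i$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
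S_{ij}=\frac{x_i^TR_ix_j}{1+a_iu_i},\qquad
\Tr R_i-\Tr R=\frac{a_i|R_ix_i|^2}{1+a_iu_i}.
\end{equation}
The last quantity lies in $[0,1]$, because $R_i^2\preceq R_i$.

\emph{Diagonal entries.} Given $R_i$, with eigenvalues $r_l\in[0,1]$, the variable $u_i-\tau(R_i)$ has the law of $\frac1n\sum_{l\le k}r_l(\zeta_l^2-1)$ for independent standard Gaussians $\zeta_l$. Its fourth moment is $O(k^2/n^4)$. With \eqref{eq:SM} this gives $\E|u_i-g|^4=O(n^{-2})$, uniformly in $i$ and $A$. By Jensen's inequality and Borel--Cantelli,
\[
\delta:=\frac1n\sum_i|u_i-g|\to0\quad\text{a.s.}
\]
Now $S_{ii}=u_i/(1+a_iu_i)$, and $u\mapsto u/(1+au)$ is $1$-Lipschitz on $[0,\infty)$. Therefore
\begin{equation}\label{eq:diag}
\frac1n\sum_i\Big|S_{ii}-\frac g{1+a_ig}\Big|\le\delta .
\end{equation}

\emph{The scalar equation.} The trace of $R(I+X^TAX)=I_k$ gives $g+\tau(AS)=k/n$. By \eqref{eq:diag}, $|F_{\nu_n}(g)-k/n|\le\norm A\delta$. Since $F_{\nu_n}$ has slope at least $1$,
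\[
|g-\gamma|\le\norm A\delta+|k/n-F_{\nu_n}(\gamma)|\to0\quad\text{a.s.}
\]

\emph{Off-diagonal entries.} The change $x_i\to-x_i$ preserves $R$ and the law of $X$. It reverses the sign of $S_{ij}=S_{ji}$ for $j\ne i$ and fixes the other entries. Hence the variables $S_{ij}$, $i<j$, are orthogonal in $L^2$. For $j\neq i$, the vector $x_i$ is independent of $R_ix_j$, so \eqref{eq:SM} gives $\E S_{ij}^2\le\frac1n\E|x_j|^2=k/n^2$. Thus $\Delta=\frac1n\sum_{i<j}B_{ij}S_{ij}$ satisfies
\[
\E[\Delta^2\mid A,B]\le\frac k{n^4}\norm B_F^2\le\frac k{n^3}\norm B^2 .
\]
Borel--Cantelli, applied to $\Delta/(1+\norm B)$, shows that $\Delta\to0$ a.s. Finally, by \eqref{eq:diag} and the Lipschitz bound, the difference of traces in the statement is at most $\norm B(\delta+|g-\gamma|)+2|\Delta|$ in absolute value.
\end{proof}

\subsection{Tracking the angle $q_t$}\label{sec:q}

Apply the lemma with
\[
X=X_0,\qquad A=\ell_t(H),\qquad B=e^{tH}Z^*e^{tH}.
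\]
The law $\nu$ is the image of $\rho_P$ under $\ell_t$. With $\tilde q_t=1/\gamma$, the equation $F_\nu(\gamma)=\psi$ is \eqref{eq:qtilde}. By \eqref{eq:Z}, $Z_t=e^{tH}Se^{tH}$, and so a.s.
\[
q_t^{(n)}=\frac nd\,\tau(BS)=\int\frac{w_t}{\tilde q_t+\ell_t}\dd\rho_Q^{(n)}+o(1)\to q_t .
\]

\subsection{Tracking the norm $p_t$}\label{sec:p}

\emph{Negative $z$.} For $z<0$ the function $a_z$ is positive. Apply the lemma with
\[
X=X_0,\qquad A=a_z(H),\qquad B=w_t(H).
\]
Here $R=(C-U^TU/z)^{-1}$, so \eqref{eq:Z} and the Woodbury identity give
\[
(Z_t-z)^{-1}=-z^{-1}I-z^{-2}\,e^{tH}Se^{tH}.
\]
Hence a.s.\ $\tau(R)\to\gamma(z)$ and $\tau\big((Z_t-z)^{-1}\big)\to h_t(z)$, where $\gamma=\gamma(z)>0$ and $h_t$ are determined by
\begin{align}
\psi&=\gamma+\int\frac{\gamma a_z}{1+\gamma a_z}\,\rho_P\dd x,\label{eq:gam}\\
h_t(z)&=-\frac1z-\frac1{z^2}\int\frac{\gamma w_t}{1+\gamma a_z}\,\rho_P\dd x.\label{eq:hgam}
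\end{align}
With $\gamma=\psi\tilde h_t$, these are \eqref{eq:htilde} and \eqref{eq:h}. By \eqref{eq:Z} and (F1), the spectrum of $Z_t$ eventually lies in a fixed compact interval. By (F3), its distribution converges a.s.\ to a law $\varrho_t$ with transform $h_t$.

\emph{Complex $z$.} Put $V=UC^{-1/2}$, so that $Z_t=VV^T$. Diagonalizing $V^TV$ gives
\[
\tau(R)=\tau\big(C^{-1}(I-V^TV/z)^{-1}\big)=\int\frac z{z-y}\,\omega_n(\mathrm dy),
\]
where $\omega_n$ is a positive measure on $[0,\norm{Z_t}]$ of mass $\tau(C^{-1})\le m/n$. By (F3) it converges to some $\omega$, and
\begin{equation}\label{eq:omega}
\gamma(z)=\int\frac z{z-y}\,\omega(\mathrm dy)
\end{equation}
extends $\gamma$ analytically to $\Omega$. If $\im z>0$, then $\im\gamma\le0$ and $\im a_z(x)>0$ for real $x$. Hence
\begin{equation}\label{eq:sign}
\im(\gamma+1/a_z)<0,
\end{equation}
so that $1+\gamma a_z\ne0$. By conjugation the same denominator is nonzero for $\im z<0$, and it is positive for $z<0$. Both sides of \eqref{eq:gam} and \eqref{eq:hgam} are thus analytic on $\Omega$, and the identity theorem extends these equations from the negative rationals to $\Omega$.

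For uniqueness, let $\im z>0$ and let $\gamma$ be any solution of \eqref{eq:gam} with $\im\gamma\le0$. Then $\gamma\ne0$, and $\kappa=1/\gamma$ is a fixed point of
\[
\Phi(\kappa)=\frac1\psi\Big(1+\int\frac{\rho_P\dd x}{1/\kappa+1/a_z}\Big).
\]
By \eqref{eq:sign}, $\kappa=\Phi(\kappa)$ lies in the open upper half-plane, and $\Phi$ is a bounded analytic self-map of that half-plane. It is not the identity, so by the Schwarz lemma it has at most one fixed point.

\emph{The second moment.} Since the supports are bounded, $p_t^{(n)}\to p_t:=\phi^{-1}\int y^2\varrho_t(\mathrm dy)$ a.s. Expanding $z^{-1}h_t(1/z)=-\int(1-zy)^{-1}\varrho_t(\mathrm dy)$ gives \eqref{eq:p1}.

For \eqref{eq:p2}, put $\epsilon=-1/z$ and $\kappa=1/\gamma$. Equations \eqref{eq:gam} and \eqref{eq:hgam} become
\begin{gather*}
\psi=\frac1\kappa+\int\frac{\ell_t+\epsilon w_t}{\kappa+\ell_t+\epsilon w_t}\,\rho_P\dd x,\\
\int\frac{y\,\varrho_t(\mathrm dy)}{1+\epsilon y}=\int\frac{w_t}{\kappa+\ell_t+\epsilon w_t}\,\rho_P\dd x .
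\end{gather*}
By \eqref{eq:omega}, in which $\omega\neq0$, the function $\kappa$ is analytic and positive at $\epsilon=0$. The first equation then shows that $\kappa(0)=\tilde q_t$. Differentiating both equations at $\epsilon=0$ gives
\[
\kappa'\big(\tilde q_t^{-2}+\langle\ell_t\rangle\big)=\tilde q_t\langle w_t\rangle,\qquad
\phi p_t=\langle w_t^2\rangle+\kappa'\langle w_t\rangle ,
\]
which is \eqref{eq:p2}.

\emph{The error.} At $t=0$ we have $\tilde q_0=1/\psi$, and \eqref{eq:p2} says that $\tau(Z_0^2)\to\psi^2+\psi$. The same statement for $X^*$ gives $r^{(n)}\to1+\phi$ a.s. By \eqref{eq:Z} and the exponential moments in (F1), the variables $q_t^{(n)}$, $p_t^{(n)}$ and $r^{(n)}$ are bounded in $L^2$ for large $n$. They therefore converge in $L^1$ as well, and so does $\mathcal E_t$.

\subsection{Quantities $Q(z),P(z)$}\label{sec:PQ}

Fix $z<-2M$ and apply the lemma with
\[
X=X^*,\qquad A=(W-z)^{-1},\qquad B=A^2 .
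\]
(Set $A=0$ if $\norm W>M$, which a.s.\ happens for only finitely many $n$.) By (F2), $\nu$ is the image of $\sigma$ under $y\mapsto(y-\mu-z)^{-1}$. Since $H-z=A^{-1}+X^*X^{*T}$, the Woodbury identity gives
\[
(H-z)^{-1}=A-ASA,\qquad X^{*T}(H-z)^{-1}X^*=I-R .
\]
The traces of these matrices, divided by $n$ and $d$ respectively, are the Stieltjes transforms of $\rho_P^{(n)}$ and $\rho_Q^{(n)}$. By the lemma they converge a.s.\ to
\[
P=\int\frac{a\,\nu(\mathrm da)}{1+\gamma a}=s_\sigma(z+\mu-\gamma),\qquad Q=1-\frac\gamma\phi .
\]
The equation $F_\nu(\gamma)=\phi$ reads $\gamma(1+P)=\phi$. Together with (F2), we obtain
\[
\frac{P^2}\lambda+\Big(z+\mu-\frac\phi{1+P}\Big)P+1=0,\qquad Q=\frac P{1+P}.
\]
Multiplying the first equation by $\lambda(1+P)$ gives \eqref{eq:P}. Substituting $P=Q/(1-Q)$ in it and multiplying by $-(1-Q)^2$ gives \eqref{eq:Q}.

By (F3), the measures \eqref{eq:measures} converge a.s.\ to deterministic measures with transforms $P$ and $Q$. The cubics hold throughout $\mathbb C\setminus[-2M,2M]$ by analyticity. We have $-zP\to1$, hence $-zQ\to1$, so both limits are probability measures. The cubics have constant leading coefficients, so $P$ and $Q$ are bounded on bounded subsets of the upper half-plane. By Stieltjes inversion the limits have bounded densities $\rho_P$ and $\rho_Q$.

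It remains to see that the condition at infinity selects one branch. Substituting $-v/z$ for the unknown in either cubic gives a polynomial equation in $(v,1/z)$ that reduces to $v=1$ at $1/z=0$. This root is simple, so the implicit function theorem gives uniqueness. This completes the proof of Results 1 and 2. \hfill$\square$

\section{Conclusion}

The equations of \cite{BM} are three instances of the scalar equation $F_\nu(\gamma)=c$, with $A$ equal to $\ell_t(H)$, $\ell_t(H)-e^{2tH}/z$ and $(W-z)^{-1}$. Only the last instance uses the law of the data. The formulas for $q_t$, $h_t$ and $p_t$ therefore hold almost surely for any pair $(Z^*,H)$ with $Z^*\succeq0$ that is independent of $X_0$, has uniformly bounded norms, and for which the measures \eqref{eq:measures} converge to deterministic limits.

\begin{thebibliography}{99}

\bibitem{BM} A.~Bodin and N.~Macris, ``Gradient flow on extensive-rank positive semi-definite matrix denoising,'' arXiv:2303.09474, 2023.

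\bibitem{BM2} A.~Bodin and N.~Macris, ``Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures,'' arXiv:2212.06757, 2022.

\bibitem{YHM} W.-Y.~Yan, U.~Helmke, and J.~B.~Moore, ``Global analysis of Oja's flow for neural networks,'' \emph{IEEE Trans. Neural Networks}, vol.~5, pp.~674--683, 1994.

\bibitem{Tarmoun} S.~Tarmoun, G.~Fran\c{c}a, B.~D.~Haeffele, and R.~Vidal, ``Understanding the dynamics of gradient flow in overparameterized linear models,'' in \emph{Proc. ICML}, 2021, pp.~10153--10161.

\bibitem{MBB1} S.~Martin, G.~Biroli, and F.~Bach, ``High-dimensional analysis of gradient flow for extensive-width quadratic neural networks,'' arXiv:2601.10483, 2026.

\bibitem{MBB2} S.~Martin, F.~Bach, and G.~Biroli, ``Silent alignment in two-layer linear networks: a high-dimensional perspective,'' arXiv:2610.29864, 2026.

\bibitem{MP} V.~A.~Marchenko and L.~A.~Pastur, ``Distribution of eigenvalues for some sets of random matrices,'' \emph{Mat. Sbornik}, vol.~114, pp.~507--536, 1967.

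\bibitem{SB} J.~W.~Silverstein and Z.~D.~Bai, ``On the empirical distribution of eigenvalues of a class of large dimensional random matrices,'' \emph{J. Multivariate Anal.}, vol.~54, pp.~175--192, 1995.

\bibitem{LP} O.~Ledoit and S.~P\'ech\'e, ``Eigenvectors of some large sample covariance matrix ensembles,'' \emph{Probab. Theory Related Fields}, vol.~151, pp.~233--264, 2011.

\bibitem{KY} A.~Knowles and J.~Yin, ``Anisotropic local laws for random matrices,'' \emph{Probab. Theory Related Fields}, vol.~169, pp.~257--352, 2017.

\bibitem{Yaskov} P.~Yaskov, ``A short proof of the Marchenko--Pastur theorem,'' arXiv:1506.04922, 2015.

\bibitem{TH} D.~N.~C.~Tse and S.~V.~Hanly, ``Linear multiuser receivers: effective interference, effective bandwidth and user capacity,'' \emph{IEEE Trans. Inform. Theory}, vol.~45, pp.~641--657, 1999.

\bibitem{BB} S.~T.~Belinschi and H.~Bercovici, ``A new approach to subordination results in free probability,'' \emph{J. Anal. Math.}, vol.~101, pp.~357--365, 2007.

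\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, 1st~ed. Cambridge University Press, 2018.

\bibitem{BS} Z.~D.~Bai and J.~W.~Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd~ed. Springer, 2010.

\end{thebibliography}

\end{document}
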